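# ON THE LEAST NUMBER OF REAL SOLUTIONS TO HOMOGENEOUS COMPLEMENTARITY PROBLEMS AND EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be a nondegenerate map whose components are forms of degree $d\ge2$. We ask how many solutions $F$ can have for every nonzero right-hand side. For the complementarity problem the number is at most $\frac12((d+1)^{n-1}+1)$. For $n\ge4$ this bound is shown to be attained within a factor of $14$, and within a factor of $1+O(1/d)$.

For the equation $F(x)=q$ the number is at most $d^{n-1}$, and this bound is attained asymptotically as $n+d\to\infty$. In particular, quadratic maps can cover every nonzero vector $(1-o(1))2^{n-1}$ times. For the projective maps constructed, every real fibre contains at least $d^{n-1}-(n-1)\,n!$ real points, out of a possible $d^{n-1}$. An asymptotic version holds on every real projective variety that is irreducible over $\mathbb C$ and has a smooth real point.

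---

By a *map of degree $d$* we mean a map $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, whose components are real homogeneous polynomials of degree $d$. For $q\in\mathbb R^n$, the complementarity problem $(q,F)$ asks for $x$ and $y$ with

$$y=F(x)+q,\qquad x\ge0,\qquad y\ge0,\qquad x'y=0. \tag{1}$$

This is the linear complementarity problem when $d=1$, and the tensor complementarity problem when $d\ge2$ (see [2]).

Let $N(F,q)$ be the number of solutions to (1), and $E(F,q)$ the number of real solutions to $F(x)=q$. Let $N_*(F)$ and $E_*(F)$ be their minima over $q\ne0$. Thus $N_*(F)$ is the number of times the complementary pairs cover $\mathbb R^n\setminus\{0\}$ under $(x,y)\mapsto y-F(x)$, and $E_*(F)$ is the number of times $F$ covers it.

Call $F$ *nondegenerate* if, for each $S\subseteq\{1,\dots,n\}$, the system $F_i(x)=0$ $(i\in S)$, $x_i=0$ $(i\notin S)$ has no nonzero complex solution. For a matrix this means that no principal minor vanishes. In general it means that finitely many resultants do not vanish, so nondegenerate maps are dense. Let $\mathcal N(n,d)$ and $\mathcal E(n,d)$ be the largest values of $N_*$ and $E_*$ on nondegenerate maps of degree $d$.

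For $d\ge2$ and $n\ge4$ we determine $\mathcal N(n,d)$ within a factor that is at most $14$ and tends to $1$ as $d\to\infty$, uniformly in $n$ (Theorem 3). We then prove that, for $d\geq 2$,

$$\mathcal E(n,d)=(1-o(1))\,d^{n-1}\qquad\text{as } n+d\to\infty .$$

For odd $d$ the difference $d^{n-1}-\mathcal E(n,d)$ is bounded in terms of $n$ alone (Theorem 6). Theorem 7 carries the construction over to real varieties. All constants implied by $O(\cdot)$ in counting estimates are absolute.

The question comes from Tamir [11]. For a nondegenerate matrix $A$ he proved $N(A,q)+N(A,-q)\le2^n$ and $N_*(A)\le2^{n-1}-1$, and he gave matrices that cover almost every vector at least $2^{\lfloor n/3\rfloor}$ times. Better examples came from the topological degree, in work of Howe and Stone [3], Morris [7] and Stewart [9]. Stewart's degrees grow like $2^n/\sqrt{2\pi n}$.

The degree is also the usual source of lower bounds for real polynomial systems, as in Soprunova and Sottile [8]. It cannot give Theorem 6. Arnold [1] proved that the topological degree of a nondegenerate $F$ is, in absolute value, at most the number of integer points of $[0,d-1]^n$ with coordinate sum $n(d-1)/2$. This number is $O(d^{n-1}/\sqrt n)$.

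On the other side, Kummer and Shamovich [6] proved that a finite surjective map of smooth real varieties whose real fibres are entirely real is a covering on real points. It follows that $\mathcal E(n,d)<d^{n-1}$ for $n\ge3$ and $d\ge2$. Theorem 6 shows that, for fixed $n$, their obstruction costs only a bounded number of points in each fibre.

The proof of Theorem 6 starts from Sturmfels' version [10] of Viro's method, which produces one polynomial system with all its solutions real. The additional work is to control every $q$ with one map, including the degenerate $q$, and to divide the solutions evenly between $q$ and $-q$.

We begin with the upper bounds, which follow from Tamir's device of counting $q$ and $-q$ together.

**Lemma 1:** If $F$ is nondegenerate and $q\neq0$, then

$$E(F,q)+E(F,-q)\le2d^{n-1},\qquad N(F,e_1)+N(F,-e_1)\le(d+1)^{n-1}+1 .$$

Hence $\mathcal E(n,d)\le d^{n-1}$ and $\mathcal N(n,d)\le\frac12((d+1)^{n-1}+1)$.

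**Proof:**

By Bézout's theorem $F(x)=q$ has at most $d^n$ complex solutions. They form orbits of size $d$ under the $d$-th roots of unity. So at most $d^{n-1}$ lines through the origin are mapped into the line of $q$. A real line of this kind contains exactly two real points with $F(x)=\pm q$, and they are opposite. This proves the first inequality.

Consider a solution of $(\pm e_1,F)$ in which $x$ has support $S\ne\emptyset$. Nondegeneracy forces $1\in S$. Apply the preceding argument to the variables and equations indexed by $S$. Of two opposite points at most one is positive, so $S$ contributes at most $d^{|S|-1}$ solutions to the two problems together. These numbers sum to $(d+1)^{n-1}$, and $x=0$ solves only one of the two problems. ∎

To bound $\mathcal N(n,d)$ from below we first make $(0,F)$ have many rays of solutions. A small perturbation then opens each ray into a region whose image is almost a half-space.

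Suppose that $x'F(x)=0$ identically. A vector $p$ with support $S$ is a *simple solution* of $(0,F)$ if

$$p_n=1,\qquad p\ge0,\qquad F(p)\ge0,\qquad p+F(p)>0,$$

and the matrix $(\partial F_i/\partial x_j)(p)$, $i,j\in S\setminus\{n\}$, is nonsingular. Note that $F_S(p)=0$.

**Lemma 2:** Let $F$ have degree $d$ and satisfy $x'F(x)\equiv0$. Let $\mathcal P$ be a finite set of simple solutions, and let $g$ be a form of degree $d$. Suppose that for every $q\ne0$ at least $k$ members $p$ of $\mathcal P$ satisfy $g(p)\,q'p<0$. Then $\mathcal N(n,d)\ge k$.

**Proof:**

Fix a unit vector $q$ and a member $p$ with $g(p)\,q'p<0$. Let $S$ be the support of $p$, and let $J$ be the $S\times S$ block of the Jacobian of $F$ at $p$. Differentiating $x'F(x)=0$ gives $p_S'J=0$. The columns of $J$ indexed by $S\setminus\{n\}$ are independent, so they span the hyperplane orthogonal to $p_S$. Together with $q_S$ they form a basis.

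For a map $G$ of degree $d$, consider the equation

$$\varepsilon^{-1}F_S(p+\varepsilon\xi)+G_S(p+\varepsilon\xi)+s\,q_S=0, \tag{2}$$

whose unknowns are a scalar $s$ and a vector $\xi$ supported on $S\setminus\{n\}$. The left side is a polynomial in $\varepsilon$. For $\varepsilon=0$ and $G=g\,e_n$, it is a nonsingular linear system in $(\xi,s)$. Multiplication by $p_S'$ gives $s=-g(p)/q'p>0$.

By the implicit function theorem, (2) has a nearby solution for all nearby $(\varepsilon,q,G)$. Let $\varepsilon>0$ be small and put $z=p+\varepsilon\xi$. Then $z\ge0$ has support $S$, while $(F+\varepsilon G)(z)+\varepsilon sq$ is zero on $S$ and positive off $S$. Thus $(\varepsilon s)^{-1/d}z$ solves $(q,F+\varepsilon G)$. Different members of $\mathcal P$ give solutions with different directions.

The unit sphere is compact. Hence there are one $\varepsilon>0$ and one open set of maps $G$ for which $N(F+\varepsilon G,q)\ge k$ for all unit $q$, and so for all $q\ne0$. Some map $F+\varepsilon G$ in this open set is nondegenerate. ∎

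Independent problems in one variable supply many solutions, but they violate the identity $x'F(x)=0$. The next proof restores the identity with two extra variables, however large $n$ is.

**Theorem 3:** For $d\ge3$ and $n\ge3$,

$$\tfrac12\,d(d-2)(d+1)^{n-3}\ \le\ \mathcal N(n,d)\ \le\ \tfrac12\big((d+1)^{n-1}+1\big).$$

For $d=2$ and $n\ge4$, $\;3^{n-4}\le\mathcal N(n,2)\le\frac12(3^{n-1}+1)$. In both cases the ratio of the two bounds is at most $14$, and it is $1+O(1/d)$.

**Proof:**

Only the lower bounds remain to be proved. Put $m=n-2$ and write the variables as $(x_1,\dots,x_m,u,t)$. Let

$$P(s)=\prod_{j=1}^d(j-s),\qquad Q(w)=\prod_{j=1}^{d-1}(w-j),\qquad \kappa=(-1)^d .$$

For a small $\rho>0$ set

$$\ell=\sum_{i=1}^m\rho^ix_i,\qquad h=\kappa\sum_{i=1}^m\rho^ix_i^d,\qquad v=u-\ell-t .$$

Define forms of degree $d$ by

$$F_i=\rho^{2i}\Big[t^dP(x_i/t)+\kappa\sum_{j=i+1}^m\rho^{j-i}\big(x_i^{d-1}x_j+x_j^d\big)\Big]+\kappa\rho^ix_i^{d-1}v\qquad(i\le m),$$

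$$F_{n-1}=t^d\,Q\big(v/(\rho^{m+1}t)\big)-h .$$

At $t=0$ we have $F_{n-1}=-h$, since $Q$ has degree $d-1$. Also at $t=0$,

$$\sum_{i\le m}x_iF_i=\kappa\Big[\sum_i\rho^{2i}x_i^{d+1}+\sum_{i<j}\rho^{i+j}\big(x_i^dx_j+x_ix_j^d\big)\Big]+h(u-\ell)=\ell h+h(u-\ell)=uh .$$

Hence $F_n=-\big(\sum_{i\le m}x_iF_i+uF_{n-1}\big)/t$ is a form of degree $d$, and $F$ satisfies the identity of Lemma 2.

Now put $t=1$, and use $w=v/\rho^{m+1}$ as a coordinate in place of $u$. The functions $\rho^{-2i}F_i$ $(i\le m)$ and $F_{n-1}$ are polynomials in $(x_1,\dots,x_m,w,\rho)$. At $\rho=0$ they equal $P(x_i)$ and $Q(w)$.

Take a grid point

$$(a,b)\in\{0,\dots,d\}^m\times\{1,\dots,d-1\}.$$

Keep $x_i=0$ where $a_i=0$. Solve the remaining equations $F_i=0$, $i\le n-1$, near $(a,b)$ by the implicit function theorem. For small $\rho$ we have $u>0$, and $F_i>0$ where $a_i=0$, because $P(0)>0$. The identity gives $F_n=0$. So every grid point gives a simple solution $p(a,b)$.

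Let $g=\prod_{j=1}^d\big((j-\frac12)t-x_m\big)$. Its sign at $p(a,b)$ is $(-1)^{a_m}$.

For $q\ne0$, the quantity $q'p$ is a nonzero linear form in $(1,x_1,\dots,x_m,w)$. As $\rho\to0$ this vector tends to $(1,a,b)$. When $d=2$ we replace its last coordinate by $(w-1)/\rho$. On the solutions this equals $h/\rho$, so the limit vector is then $(1,a,a_1^2)$.

Let $\Lambda$ be any nonzero linear form, evaluated on the limit vectors. We count the grid points with

$$(-1)^{a_m}\Lambda<0 . \tag{3}$$

The inequality is strict and the normalized forms make up a compact set. So a lower bound valid for all $\Lambda$ remains valid for small $\rho>0$.

Divide the grid into $(d-1)(d+1)^{m-1}$ lines on which only $a_m$ varies. On each line $\Lambda$ is affine; for $d=2$ this uses $m\ge2$.

Suppose first that the coefficient of $a_m$ is nonzero. Delete from each line a point where $|\Lambda|$ is least. Then $\Lambda$ has one strict sign before this point and the opposite sign after it. So $(-1)^{a_m}\Lambda$ alternates on the remaining $d$ points. At least $\lfloor d/2\rfloor(d-1)(d+1)^{m-1}$ points satisfy (3).

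Otherwise $\Lambda$ is constant on each line, and every line on which it is nonzero contributes at least $d/2$ points. For $d\ge3$, a nonzero affine function vanishes on at most a fraction $1/(d-1)$ of the lines, so at least $(d-2)(d+1)^{m-1}$ lines contribute. For $d=2$, a nonzero combination of $1,a_1,\dots,a_{m-1},a_1^2$ is nonzero on at least a third of the lines, so at least $3^{m-2}$ lines contribute.

In every case the count is at least the stated lower bound, and Lemma 2 applies. ∎

We turn to the equation $F(x)=q$, where the upper bound can be approached for each fixed $d\ge2$ as well. From now on $d\ge2$ and $\nu=n+d$.

Let $V$ be the set of nonnegative integer vectors $\alpha$ with $\alpha_1+\dots+\alpha_n=d$. Let $r_i=e_{i+1}-e_i$, with indices modulo $n$. A *simplex* is the set of $n$ points visited by a closed walk in $V$ that uses each step $r_i$ exactly once.

These are the simplices of Kuhn's triangulation [5]. There are $d^{n-1}$ of them, and they are the sets of lattice points of the cells into which the hyperplanes $\alpha_k+\dots+\alpha_l\in\mathbb Z$ cut the convex hull of $V$. The points of a simplex are linearly independent. Their differences generate all integer vectors with coordinate sum zero.

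Give $\alpha$ the *colour* $\sum_i i\alpha_i$ modulo $n$. Each step raises the colour by one, so a simplex has one point of each colour.

In a walk starting at $\alpha$, the step $r_{i-1}$ must precede $r_i$ whenever $\alpha_i=0$. This arranges the steps in at most $d$ chains. Therefore $\alpha$ lies in at most

$$D=\max_{g_1+\dots+g_d=n}\frac{n!}{g_1!\cdots g_d!}\le n!$$

simplices. We shall use the estimates

$$nD=O(\nu^{-1/2})\,d^{n-1}\quad(d\ge4),\qquad\quad D=O(n^{-1/2})\,d^{n-1}\quad(d=2,3). \tag{4}$$

For $d\ge n$ they follow from $n\cdot n!/d^{n-1}\le (n\cdot n!/n^{n-2})/d=O(1/d)$. For $d\le n$, let $\pi_\theta(k)=e^{-\theta}\theta^k/k!$. Then $D/d^n=\max\prod_j\pi_{n/d}(g_j)/\pi_n(n)$. The standard bounds $\pi_\theta(k)\le(2\theta)^{-1/2}$ and $\pi_n(n)\ge1/(e\sqrt n)$ give $D/d^n\le e\sqrt n\,(d/2n)^{d/2}$, which implies (4).

Call a sequence of sets $\tau_1,\dots,\tau_k$ *triangular* if each $\tau_j$ contains a point that lies in no later set. Suppose a nonempty subset is chosen in each of more than $(k-1)D$ simplices. Then some $k$ of these subsets form a triangular sequence: pick a subset and a point in it, discard the simplices containing that point, and repeat.

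Now assign a vector $c_\alpha\in\mathbb R^n$ to each $\alpha\in V$, so that the vectors of each simplex form a basis. For $q\ne0$ and a simplex $\sigma$, write

$$q=\sum_{\alpha\in\sigma}\lambda_\alpha c_\alpha,\qquad \tau_\sigma=\{\alpha\in\sigma:\lambda_\alpha\ne0\}. \tag{5}$$

Call $\sigma$ *good* for $q$ if $\tau_\sigma=\sigma$, and *bad* otherwise.

**Lemma 4:** For almost every choice of the $c_\alpha$ and for every $q\ne0$, the number of bad simplices is at most $(n-1)D$. It is also $O(\nu^{-1/4})\,d^{n-1}$.

**Proof:**

We claim that for almost every choice, and for every $q\neq 0$, each triangular sequence $\tau_1,\dots,\tau_k$ of sets from (5) satisfies

$$\sum_{j=1}^k(n-|\tau_j|)\le n-1 . \tag{6}$$

Fix a triangular sequence, and let $\alpha_j\in\tau_j$ lie in no later set. The $k$ equations (5) can be solved successively for $c_{\alpha_k},\dots,c_{\alpha_1}$. The whole family $(c_\alpha)$ is thus a smooth function of the unit vector $q$, the nonzero coefficients, and the other $|V|-k$ vectors. The number of parameters is

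$$n|V|+(n-1)-\sum_j(n-|\tau_j|).$$

If (6) fails, this is less than $n|V|$, and the families obtained have measure zero. There are finitely many sequences, so the claim follows.

By (6), a triangular sequence from bad simplices has length at most $n-1$. So there are at most $(n-1)D$ bad simplices. For $d\ge4$ the second assertion follows from (4).

Let $d\le3$ and let $n$ be large. By (6) and (4), the number of simplices with $|\sigma\setminus\tau_\sigma|\ge n^{3/4}$ is at most $n^{1/4}D=O(n^{-1/4})\,d^{n-1}$. Divide the other bad simplices into classes according to the set $Z=\sigma\setminus\tau_\sigma$. Since $|V|\le n^3$, there are $2^{o(n)}$ classes. It suffices to show that each class is exponentially smaller than $d^{n-1}$.

Reduce a class in rounds until one simplex remains. In each round, choose a colour represented by the largest number of distinct points among the remaining simplices. There are at least two such points. Delete the simplices containing the least frequent one. This point is not in $Z$, which is common to the whole class. Hence the sets $\tau_\sigma$ of one deleted simplex from each round form a triangular sequence, and there are at most $n-1$ rounds.

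Each round keeps at least half of the simplices, so the class has at most $2^{n-1}$ members. This settles $d=3$.

For $d=2$, let $k$ be the number of initial rounds in which the chosen colour has at least three points. Each of these rounds keeps at least two thirds of the simplices. After them, every colour has at most two points.

Two distinct points of $V$ have at most one common successor under the steps $r_i$, because the only linear relation among the steps is $\sum r_i=0$. So at most three pairs of points can occur for two consecutive colours. Pairing off the colours, we find that at most $2\cdot3^{n/2}$ simplices remain. The size of the class is therefore at most

$$(3/2)^k\min\{2\cdot3^{n/2},\ 2^{\,n-k}\}\le2\,(1.92)^n .$$

Here the first term is used for $k\le n/4$, and the second otherwise. ∎

Each good simplex supplies a real line of solutions for the map $F_\sigma(z)=\sum_{\alpha\in\sigma}c_\alpha z^\alpha$. When the walk of $\sigma$ takes the step $r_i$ from $\alpha$, prescribe

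$$z_{i+1}/z_i=\lambda_{\alpha+r_i}/\lambda_\alpha . \tag{7}$$

These $n$ ratios have product one, so they determine a real $z$ up to scale. Then $z^\alpha=\mu\lambda_\alpha$ for all $\alpha\in\sigma$ and some $\mu\ne0$. Hence $F_\sigma(z)=\mu q$.

If $d$ is odd, the line through $z$ contains one solution for $q$ and one for $-q$. If $d$ is even, it contains two solutions for $q$ when $\mu>0$, and two for $-q$ when $\mu<0$. For even $d$ we must therefore balance the signs.

**Lemma 5:** Let $d$ be even. The vectors in Lemma 4 can be chosen so that, for every $q\ne0$, at least $\big(\frac12-O(\nu^{-1/7})\big)d^{n-1}$ simplices are good and have $\mu>0$.

**Proof:**

We may assume that $\nu$ is large. Write $de_1=\sum_{\alpha\in\sigma}k_\alpha\alpha$ with integers $k_\alpha$ of sum one. Let $R_\sigma$ be the nonempty set of $\alpha$ for which $k_\alpha$ is odd. Since $0<z_1^d=\mu\prod\lambda_\alpha^{k_\alpha}$,

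$$\operatorname{sgn}\mu=\prod_{\alpha\in R_\sigma}\operatorname{sgn}\lambda_\alpha . \tag{8}$$

Put $M=n\lceil\nu^{1/3}\rceil$. We first show that all but $O(\nu^{-1/6})\,d^{n-1}$ simplices can be divided into groups of size $M$ in which the sets $R_\sigma$ form a triangular sequence. For $d\ge4$, groups can be removed until at most $MD$ simplices remain, and (4) gives the assertion.

Let $d=2$. Write each point of $V$ as $e_i+e_j$ with $j=i+h$ modulo $n$ and $0\le h\le n/2$. Order $V$ by increasing $h$, breaking ties arbitrarily. Call the first point of a simplex its *leader*.

The leader $\alpha=e_i+e_j$ belongs to $R_\sigma$. Indeed, minimality of $h$ forces the walk to enter $\alpha$ by $r_{i-1}$ and to leave it by $r_j$. By (7), changing the sign of $\lambda_\alpha$ alone amounts to changing the signs of $z_i,\dots,z_j$. This preserves $z^\alpha=z_iz_j$, so it changes the sign of $\mu$.

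Next, $\alpha$ leads only $O(n^{-3/2})\,2^n$ simplices. View the walk from $\alpha$ as the motion of two tokens. One takes the $h$ steps from $i$ to $j$, and the other takes the remaining $n-h$ steps. The forward distance from the first token to the second changes by $\pm1$ at each step, and these changes determine the simplex. The distance goes from $h$ to $n-h$. If $\alpha$ is the leader, it stays in $[h,n-h]$.

For a random sequence of $n$ signs, this requires three things:

- The partial sums of the first third are nonnegative.
- The partial sums of the last third, taken from the end, are nonnegative.
- Given those two parts, the middle third has a prescribed sum.

Each has probability $O(n^{-1/2})$, by the ballot theorem and the bound on the central binomial coefficient. This proves the estimate.

If simplices with distinct leaders are listed in the order of their leaders, their sets $R_\sigma$ form a triangular sequence. So groups can be removed until $M\cdot O(n^{-3/2})\,2^n=O(n^{-1/6})\,2^n$ simplices remain. The grouping is now established for every even $d$.

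Start with vectors satisfying Lemma 4, and multiply them by independent random signs $\xi_\alpha$. This does not change which simplices are bad. By (8), it multiplies the sign of $\mu$ for $\sigma$ by $\prod_{\alpha\in R_\sigma}\xi_\alpha$. Within a group these factors are independent and uniform, by triangularity.

The $Mn$ hyperplanes $\lambda_\alpha=0$ belonging to one group cut the space of vectors $q$ into at most $K=(eM)^n$ open regions. On each region, the sum of $\operatorname{sgn}\mu$ over the group is a fixed sum of $M$ independent random signs. The expected maximum of the absolute values of $K$ such sums is at most

$$\sqrt{2M\log(2K)}=O\big(\nu^{-1/6}\sqrt{\log\nu}\,\big)\,M .$$

Add these maxima over all groups, and choose signs for which the total is at most its expectation. The lemma then holds for every $q$ that has no bad simplex.

Any other $q\neq0$ is a limit of such vectors. Its good simplices keep their signs under small changes of $q$, and its bad simplices are bounded by Lemma 4. ∎

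**Theorem 6:** For all $n,d\ge2$ there is a nondegenerate map $F$ of degree $d$ such that, for every $q\ne0$,

$$E(F,q)+E(F,-q)\ \ge\ 2\big(d^{n-1}-(n-1)\,n!\big), \tag{9}$$

$$E(F,q)\ \ge\ \big(1-O((n+d)^{-1/7})\big)\,d^{n-1}. \tag{10}$$

Consequently $\mathcal E(n,d)/d^{n-1}\to1$ as $n+d\to\infty$. For odd $d$, $\;d^{n-1}-(n-1)\,n!\le\mathcal E(n,d)\le d^{n-1}$.

**Proof:**

Choose the $c_\alpha$ by Lemma 4, and also by Lemma 5 if $d$ is even. Put

$$\omega(\alpha)=\sum_{k\le l}(\alpha_k+\dots+\alpha_l)^2,\qquad F^\varepsilon(x)=\sum_{\alpha\in V}\varepsilon^{\omega(\alpha)}c_\alpha x^\alpha .$$

The cell of a simplex $\sigma$ is given by inequalities $b_{kl}\le\alpha_k+\dots+\alpha_l\le b_{kl}+1$ with integers $b_{kl}$. The function

$$\omega_\sigma(\alpha)=\sum_{k\le l}(\alpha_k+\dots+\alpha_l-b_{kl})(\alpha_k+\dots+\alpha_l-b_{kl}-1)$$

takes nonnegative integer values on $V$ and vanishes exactly on $\sigma$. On $V$ it equals $\omega(\alpha)-\theta_\sigma'\alpha$ for some vector $\theta_\sigma$. Different simplices have different vectors $\theta_\sigma$.

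The substitution $x_i=\varepsilon^{-\theta_{\sigma,i}}z_i$ gives

$$F^\varepsilon(x)=\sum_{\alpha\in V}\varepsilon^{\omega_\sigma(\alpha)}c_\alpha z^\alpha .$$

This is a polynomial in $(z,\varepsilon)$ that equals $F_\sigma(z)$ at $\varepsilon=0$. The Jacobian of $F_\sigma$ is nonsingular wherever all $z_i\ne0$, because the exponents $\alpha\in\sigma$ are independent and so are their vectors $c_\alpha$.

Fix a unit vector $q$. By the implicit function theorem, the solutions obtained from (7) persist for small $\varepsilon>0$ and for all right-hand sides near $\pm q$. They remain nonsingular and have nonzero coordinates. For small $\varepsilon$, solutions from different simplices are distinct, since the vectors $\theta_\sigma$ differ. Lemmas 4 and 5, with $D\le n!$, give (9) and (10) in a neighbourhood of $q$.

By compactness of the sphere, one $\varepsilon>0$ serves for all $q$. The solutions counted are nonsingular, so the same compactness argument shows that (9) and (10) hold for all maps near $F^\varepsilon$. Choose a nondegenerate one.

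The last assertions follow from Lemma 1, and from $E(F,q)=E(F,-q)$ for odd $d$. ∎

The map $F$ induces a map of $\mathbb P^{n-1}$ to itself whose fibres have $d^{n-1}$ complex points, counted with multiplicity. Inequality (9) says that every real fibre has at least $d^{n-1}-(n-1)\,n!$ distinct real points.

The same construction can be placed near a smooth point of a variety. We use the following fact from the theory of Newton–Okounkov bodies [4]. Let $X$ be an irreducible complex projective variety of dimension $m$ and degree $\delta$. Let $z_1,\dots,z_m$ be local parameters at a smooth point where the coordinate $x_0$ is nonzero. For a form $s$ of degree $d$ that does not vanish on $X$, let $v(s)$ be the lexicographically least exponent in the Taylor series of $s/x_0^d$. Then there is a convex body $\Delta\subset\mathbb R^m_+$ of volume $\delta/m!$ with the following property. For each compact $K$ in the interior of $\Delta$ and all large $d$, every integer point of $dK$ equals $v(s)$ for some form $s$ of degree $d$.

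**Theorem 7:** Let $X$ be a real projective variety of dimension $m\ge1$ and degree $\delta$ that is irreducible over $\mathbb C$ and has a smooth real point. There are finite maps $X\to\mathbb P^m$, given by real forms of degree $d$, for which every real fibre contains at least $(1-o(1))\,\delta d^m$ real points as $d\to\infty$. The degree of these maps is $\delta d^m$.

**Proof:**

Choose real local parameters at the smooth real point, and a convex body $K$ in the interior of $\Delta$. Put $n=m+1$. By appending a last coordinate, regard the integer points of $dK$ as points of the set $V$ for some sufficiently large degree. In the first $m$ coordinates the cells have volume $1/m!$ and bounded diameter. So $dK$ contains $(m!\operatorname{vol}K-o(1))\,d^m$ simplices.

Repeat the construction of $F^\varepsilon$ with the terms outside $dK$ omitted, and set the last variable equal to one. This gives a real polynomial map

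$$f(z)=\sum_{\alpha\in dK\cap\mathbb Z^m}b_\alpha z^\alpha,\qquad b_\alpha\in\mathbb R^n .$$

For every real point $[q]$ of $\mathbb P^m$, the equation $[f(z)]=[q]$ has a separate nonsingular real solution for each simplex in $dK$, with at most $(n-1)\,n!$ exceptions.

Choose forms $s_\alpha$ of degree $d$ whose Taylor series have lexicographically least term $z^\alpha$. Taking real parts, we may assume that they are real. Let $w=(L^m,\dots,L)$, where the integer $L$ exceeds the coordinate sum of every $\alpha\in dK$. Evaluate

$$\sum_\alpha b_\alpha\,\eta^{-w'\alpha}\,s_\alpha/x_0^d$$

at the point with local coordinates $(\eta^{w_1}z_1,\dots,\eta^{w_m}z_m)$. As $\eta\to0$ this converges to $f(z)$, together with its derivatives, uniformly on bounded sets.

By compactness of real projective space, the solution counts persist for one small $\eta>0$ and for all nearby systems of forms. Choose a nearby real system with no common zero on $X$. It defines a finite map of degree $\delta d^m$. Since $\operatorname{vol}K$ can be taken arbitrarily close to $\delta/m!$, the theorem follows. ∎

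Both constructions need $d\ge2$, so they give no new bound for matrices. When $d=1$, the polynomial $Q$ has no roots and the triangulation has a single simplex. Two quantities also remain undetermined: the asymptotic constant in Theorem 3 for fixed $d$, and the least number that can replace $(n-1)\,n!$ in (9).
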